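# Potential Outcomes with Non-Manipulable Variables: What They Can and Cannot Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram allows the effect of one intervention to be computed from data collected under others. The derivations often pass through interventions on variables that nobody can set, such as a cholesterol level. The potential-outcome tradition rejects such interventions and states its assumptions as independences among responses to feasible treatments. The two frameworks are widely regarded as equivalent. In this paper, we show that they identify different effects once some variables are non-manipulable. Specifically, we grant the analyst every independence and invariance, within or across worlds, that a diagram implies among the feasible potential outcomes of its observed variables. We give a polynomial-time graphical test for identification from these assumptions and an arbitrary set of experiments. Passing the test is necessary in every diagram. It is sufficient when there is one treatment, or when certain non-manipulable variables can at least be influenced. It follows that the napkin formula cannot be derived from any such assumptions, and that some ordinary total effects require cross-world assumptions. Finally, we show that the same test decides whether the experiments reveal an optimal arm of a structural causal bandit.

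## Introduction

Causal assumptions are usually written in one of two languages. A structural causal model (SCM) gives a meaning to an intervention on any variable (Pearl 2000). A potential-outcome analysis singles out the treatments and assumes conditions such as ignorability about the responses to them (Rosenbaum and Rubin 1983). Its motto is "no causation without manipulation" (Holland 1986). The merits of the two have been debated for decades (Imbens 2020), against the background of theorems showing that they are logically equivalent (Galles and Pearl 1998; Halpern 2000). Those theorems provide potential outcomes for interventions on *every* variable, which the motto forbids.

The issue arises directly in decision-making. Lee and Bareinboim (2019) studied bandits whose arms are interventions and in which some variables are non-manipulable. They characterized the possibly-optimal minimal intervention sets (POMISs) and gave an algorithm, z²ID, that expresses one arm's reward distribution through the others. Identification from such experiments is now completely understood for SCMs (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022). Yet these derivations freely intervene on the variables declared non-manipulable. Pearl (2019) defends such steps as an auxiliary device, comparable to imaginary numbers. This raises the question of which conclusions survive without them.

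Earlier work gives partial answers. The front-door formula can be justified without intervening on the mediator (Didelez 2018; see also Wen, Sarvet, and Stensrud 2023). Closest to our question, Ghassami and Shpitser (2021) give a complete theory for graphical models with restricted interventions, using a calculus that includes operations on Markov kernels. Indeed, if the assumptions may name the hidden confounders, the feasible distributions factorize over the full graph (Richardson and Robins 2023) and the usual algebra applies. We ask what follows from independence assumptions about *observed* variables under *feasible* treatments, the form in which ignorability is normally stated.

| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $X\to Z\to Y$ | $X\leftrightarrow Y$ |
| (b) | $W_1\to X\to W_2\to Z\to Y$ | $X\leftrightarrow Y\leftrightarrow W_1\leftrightarrow W_2$ |
| (c) | $W\to Z\to X\to Y$ | $X\leftrightarrow W\leftrightarrow Y$ |

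Figure 1: Three diagrams in which only $X$ is manipulable.

As an illustration, take Fig. 1. In all three diagrams an SCM identifies $P_x(y)$ from observational data. In (a), the front-door graph, potential outcomes do so as well. In (b), we show that they do so only through assumptions that join different treatments on the same unit. Such cross-world assumptions are never needed for interventional distributions when every variable can be set (Shpitser, Richardson, and Robins 2022). In (c), the napkin graph (Pearl and Mackenzie 2018), even all cross-world assumptions together leave the effect undetermined.

The paper makes three contributions.

1. We characterize all independences and invariances that a diagram implies among counterfactual events.
2. We give a test for identification from these assumptions (Thm. 8). It is complete for a class we call regular, which contains all single-treatment diagrams and all diagrams whose non-manipulable variables can each be influenced separately. Outside this class it is necessary but can be insufficient.
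3. We prove that single-world assumptions, cross-world assumptions and SCMs have strictly increasing identification power (Thm. 9), and we characterize when the data determine an optimal arm (Thm. 11).

## Preliminaries

Let $\mathcal G$ be an acyclic causal diagram on the observed variables $V$, with directed and bidirected edges. Each $i\in V$ has a finite domain $\mathfrak X_i$ with at least two values. We write $pa(S)$ for the set of parents of members of $S$, which may meet $S$. Every vertex counts among its own ancestors. The *districts* (C-components) of $S$ are the connected components of the bidirected part of $\mathcal G[S]$. We fix a topological order $\prec$, to which "last" and "later" refer.

An SCM *conforms* to $\mathcal G$ if each variable is a function of its parents and of mutually independent exogenous variables, shared by $i$ and $j$ only when $i\leftrightarrow j$. Fixing the exogenous variables leaves a response function $\omega_i:\mathfrak X_{pa(i)}\to\mathfrak X_i$ for each $i$ (Balke and Pearl 1994). An SCM thus induces a law on the set $\Omega$ of all $\omega=(\omega_i)_{i\in V}$. Under it, $\omega_A$ and $\omega_B$ are independent whenever $A$ and $B$ are disjoint and no bidirected edge joins them.

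Let $N$ be the non-manipulable variables and $M=V\setminus N$. An *arm* is a value $x\in\mathfrak X_X$ with $X\subseteq M$. The potential outcome $V_i(x)$ is $\omega_i$ evaluated at $x_j$ for parents $j\in X$ and at $V_j(x)$ for the other parents. For $i\in X$, this is the natural value that the intervention overrides. We write $P_x$ for the law of $V_{V\setminus X}(x)$.

Given a family $\mathbb Z$ of subsets of $M$, the *data* are the laws $P_z$ for all $Z\in\mathbb Z$ and $z\in\mathfrak X_Z$. A *query* is $P_x(Y)$ for all $x\in\mathfrak X_X$, where $X\subseteq M$ and $\emptyset\ne Y\subseteq V\setminus X$. Let $A^*$ be the ancestors of $Y$ in $\mathcal G[V\setminus X]$. Its districts are the *target districts*.

A *hedge* for a target district $D$ is a bidirected-connected set $F\supsetneq D$ in which every vertex outside $D$ has a child in $F$ (cf. Shpitser and Pearl 2006). Over positive SCMs, a query is identifiable if and only if each target district $D$ lies in some $V\setminus Z$, $Z\in\mathbb Z$, that contains no hedge for $D$ (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022). We use this only for comparison.

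## Potential Outcomes with Non-manipulability

In this section, we formalize what a potential-outcome analyst may assume. A *counterfactual event* is a subset of $\Omega$ defined by a Boolean combination of statements $V_i(x)=v_i$, where the $x$ are arms. Treating events as subsets of $\Omega$ builds in consistency and all unit-level exclusion restrictions.

**Definition 1 (Assumption).** An *assumption* is an equation $\prod_a P(E_a)=\prod_b P(F_b)$ between probabilities of counterfactual events. It is *implied* if it holds in every SCM conforming to $\mathcal G$.

After clearing denominators, every equality between two conditional probabilities has this form. This covers strong and sequential ignorability, invariance across arms, context-specific independence, and independence within principal strata (Frangakis and Rubin 2002). It does not cover statements about hidden variables or about populations reweighted by unknown probabilities.

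**Definition 2 (PO-identifiability).** A *PO model* is a probability measure on the counterfactual events that is positive on the nonempty ones and satisfies every implied assumption. A query is *PO-identifiable* if any two PO models with the same data agree on it.

**Definition 3 (Closure).** A set is *closed* if it contains all non-manipulable parents of its members. The smallest closed superset of $S$ is $cl(S)$.

For example, $A^*$ and every $V\setminus Z$ are closed.

### Characterizing the Implied Assumptions

For nonempty $E\subseteq\Omega$, let $dep(E)$ be the set of $i$ such that membership in $E$ depends on $\omega_i$. A *splitting* of $E$ is a partition of $dep(E)$ such that no bidirected edge joins two parts and $E=\bigcap_B E_B$, where $E_B$ depends only on the part $\omega_B$. Call $E$ *prime* if $dep(E)\neq\emptyset$ and it has no splitting into two or more parts. Repeated splitting writes $E$ as an intersection of *prime factors*. The next proof also shows that they are unique.

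**Proposition 1.** *An assumption about nonempty events is implied if and only if its two sides have the same prime factors, counted with multiplicity.*

*Proof.* In an SCM, the prime factors of an event are independent. This gives one direction.

For the other, put an independent fair coin on each bidirected edge. Let $\theta_i$ be an arbitrary conditional law of $\omega_i$ given the coins at $i$. In affine coordinates, $\theta$ ranges over a set with nonempty interior. The probability $P_\theta(E)$ is a polynomial of degree at most one in each $\theta_i$. At point masses it equals the indicator of $E$, and it involves exactly the $\theta_i$ with $i\in dep(E)$.

We claim that it is irreducible when $E$ is prime. Suppose $P_\theta(E)=fg$ with $f,g$ nonconstant. Degrees in $\theta_i$ add, so $f$ and $g$ involve complementary parts $B_1,B_2$ of $dep(E)$. Evaluating at point masses gives $E=E_1\cap E_2$ with $dep(E_k)=B_k$. Since $E$ is prime, there is an edge $i\leftrightarrow j$ with $i\in B_1$ and $j\in B_2$.

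Fix the other response functions so that $E_1$ hinges on $\omega_i$ and $E_2$ on $\omega_j$. Let each of $i,j$ take a favorable response either always, or exactly when their common coin shows heads. The four probabilities of $E$ are $1,\frac12,\frac12,\frac12$. They form a matrix of rank two, contradicting $P_\theta(E)=fg$.

Distinct primes have non-proportional polynomials, because their indicators differ. Unique factorization of polynomials completes the proof. □

Hence a positive law on $\Omega$ gives a PO model whenever there is a function $\lambda$ on prime events such that

$$P(E)=\prod_{E'\text{ a prime factor of }E}\lambda(E')\tag{1}$$

for all nonempty counterfactual events $E$. Empty events cause no difficulty: evaluating at the uniform law shows that an implied assumption with one has one on each side.

**Proposition 2.** *For every nonempty counterfactual event $E$, the set $dep(E)$ is closed. Consequently, a positive law on $\Omega$ gives a PO model if, for every closed set, the response functions of its districts are mutually independent.*

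*Proof.* Let $j\in N\setminus dep(E)$ be a parent of $i$. Consider changing $\omega_i$ at one argument, whose $j$-coordinate is $a$. Without affecting membership in $E$, we may first replace $\omega_j$ by a constant other than $a$. No arm sets $j$, so no arm now evaluates $\omega_i$ at that argument, and the change has no effect. Thus $i\notin dep(E)$.

Each prime factor depends on a union of districts of $dep(E)$, so the stated independence gives (1) with $\lambda=P$. □

In Fig. 1c, every closed set containing $X$ contains $W$. Adding the edge $X\leftrightarrow Y$ therefore changes no district of a closed set, and no implied assumption expresses that this edge is absent.

## Identifying Arms from Other Arms

In this section, we turn that observation into a criterion.

**Definition 4 (PO-hedge).** A nonempty set $S$ is *linked* if it lies in one district of $cl(S)$. A *PO-hedge* for $D$ is a linked set $F\supsetneq D$ in which every vertex outside $D$ has a child in $F$.

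Linkage extends the idea of an inducing path (Verma and Pearl 1990) from pairs to sets.

**Algorithm 1** PO-ID

```
1: function PO-ID(G, N, X, Y, ℤ)
2:   for each target district D do
3:     if no Z ∈ ℤ has D ∩ Z = ∅ and HULL(D, V \ Z) = D
4:       then return FAIL
5:   return PASS

6: function HULL(D, S)
7:   repeat
8:     S ← S ∩ (district of cl(S) containing D)     ▷ split
9:     S ← ancestors of D in G[S]                   ▷ prune
10:  until S is unchanged
11:  return S
```

A PO-hedge inside $S$ survives Lines 8 and 9, and the final set is either $D$ or a PO-hedge. So HULL returns $D$ exactly when $S$ contains no PO-hedge for $D$. It makes at most $|V|$ iterations.

**Definition 5 (Regularity).** A *handle* of $j$ is a manipulable variable whose only child is $j$. The pair $(\mathcal G,N)$ is *regular* if at least one of the following holds:

- $|M|=1$;
- $j$ has a handle whenever $j\to i$ joins two non-manipulable vertices of the same district of $V$ and $i$ has a child.

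A handle influences a variable without setting it, as diet influences cholesterol. It need not be used in any experiment. Adding parentless, unconfounded handles makes any diagram regular and does not change the output of Alg. 1.

### Exploiting Cross-world Assumptions

A *block* is a union $B$ of districts of a closed set $A$. For $m\in\mathfrak X_M$ and $v\in\mathfrak X_V$, define

$$r_B(v\mid m)=\prod_{i\in B}P\big(V_i(m)=v_i\ \big|\ V_{A_{\prec i}}(m)=v_{A_{\prec i}}\big).$$

For $j\in M$, $v_j$ is the natural value and $m_j$ the imposed one. Children receive the values $t=(m,v_N)$. Clearly $r_A(v\mid m)=P(V_A(m)=v_A)$, and $r_B$ is a product over the districts of $B$. The following adapts the factorizations of Tian and Pearl (2002) and Richardson (2009).

**Proposition 3.** *In every PO model:*

*(a) $r_B$ does not depend on the choice of $A$, and is a function of $v_B$ and $t_{pa(B)}$.*

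*(b) If $B_0=B\cap cl(B_0)$, then $B_0$ is a block and $\sum_{v_{B\setminus B_0}}r_B=r_{B_0}$.*

*Proof.* (a) Since $A$ is closed, the event $V_{A_{\preceq i}}(m)=v_{A_{\preceq i}}$ says that $\omega_j(t_{pa(j)})=v_j$ for all $j\in A_{\preceq i}$. In an SCM, $\omega_B$ is independent of $\omega_{A\setminus B}$. The factor for $i$ is therefore the probability of $\omega_i(t_{pa(i)})=v_i$ given the corresponding statements for $B_{\prec i}$. Equating two versions of this factor is an implied assumption.

(b) The set $B_0$ is a union of districts of $cl(B_0)$. Take $A=cl(B)$ and let $s$ be the last vertex of $B\setminus B_0$. If $s\in N$ had a child in $A$, a directed path through $N$ would lead from $s$ to a later vertex of $B$. That vertex lies in $B_0$, so $s\in cl(B_0)$, a contradiction. Hence $A\setminus s$ is closed and $r_{A\setminus B}$ is free of $v_s$. Summing $r_A=r_Br_{A\setminus B}$ over $v_s$ gives $r_{B\setminus s}\,r_{A\setminus B}$. Cancel and repeat. □

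Call $(S,B)$ a *pair* if $B$ is a block, $S\subseteq B$, and no vertex of $B\setminus S$ is a parent of $S$. Put

$$\phi_{S,B}(v\mid m)=\sum_{v_{B\setminus S}}r_B(v\mid m).$$

The next statement is a Verma constraint (Verma and Pearl 1990). We obtain it by coupling two feasible worlds.

**Proposition 4.** *In every PO model, $\phi_{S,B}$ is free of $m_j$ for $j\in M\setminus pa(S)$. It is also free of $v_j$ if $j\in N\setminus(B\cup pa(S))$ has a handle.*

*Proof.* Let $A=cl(B)$ and $K=A\setminus B$. In the second case we may assume $j\in K$, by Prop. 3a. Take two settings $(m,u),(m',u')\in\mathfrak X_M\times\mathfrak X_K$. In the first case they differ only at $m_j$. In the second they differ exactly at $u_j$ and at the imposed value of its handle, on which $r_B$ does not depend. For $b,b'\in\mathfrak X_B$, consider

$$E(b,b')=\{V_A(m)=(b,u),\ V_A(m')=(b',u')\}.$$

List its $2|A|$ statements in any order that follows $\prec$ within each world. Every initial part of the list prescribes values of response functions at specified arguments. A statement about $K$ never creates a contradiction, because its vertex has either the same value in both worlds or different arguments.

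Let $\pi(b,b')$ be the product, over the statements about $B$, of their conditional probabilities given all earlier statements. Set $\pi(b,b')=0$ if $E(b,b')$ is empty.

This number does not depend on the order. To see this, swap two adjacent statements from different worlds. If both concern $K$, nothing changes. If both concern $B$, the chain rule applies. Otherwise they are conditionally independent given the earlier statements. That assumption is implied, since $\omega_B$ and $\omega_K$ are independent in every SCM.

List the world $m$ first and sum out $b'$ from last to first. This gives $\sum_{b'}\pi(b,b')=r_B(b,u\mid m)$. Symmetrically, $\sum_b\pi(b,b')=r_B(b',u'\mid m')$.

If $\pi(b,b')>0$, induction along $\prec$ shows that each vertex of $S$ has the same arguments in both worlds, so $b_S=b'_S$. The two marginals of $\pi$ therefore agree on $S$. □

**Proposition 5.** *If $(\mathcal G,N)$ is regular and Alg. 1 passes, the query is PO-identifiable.*

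*Proof.* Call a pair *known* if the data determine $\phi_{S,B}(v\mid v_M)$ for all $v$. By consistency, $P_z(v_{V\setminus Z})=r_{V\setminus Z}(v\mid v_M)$ with $v_Z=z$, and

$$P_x(y)=\sum_{v_{A^*\setminus Y}}\ \prod_{D\text{ target}}r_D(v\mid v_M),\qquad v_X=x,\ v_Y=y.$$

So $(V\setminus Z,V\setminus Z)$ is known, and it suffices to reach $(D,D)$. We first assume the handle condition and follow HULL.

*Pruning.* Let $(S,B)$ be known and let $s\in S$ have no child in $S$. At fixed $m$, we have $\phi_{S\setminus s,B}=\sum_{v_s}\phi_{S,B}$. If $s\in M$, the summand is free of $m_s$ by Prop. 4. In either case the sum can be taken after setting $m=v_M$, so $(S\setminus s,B)$ is known. Line 9 is a sequence of such removals.

*Splitting.* Let $(S,B)$ be known, with $D\subseteq S$. By Prop. 3b we may replace $B$ by $B\cap cl(S)$. It then contains the district $C$ of $cl(S)$ that contains $D$. Put $C'=B\setminus C$. We claim that every initial segment $S_0$ of $S$ satisfies

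$$\phi_{S_0,B}=\phi_{S_0\cap C,\,C}\ \phi_{S_0\cap C',\,C'}.\tag{2}$$

By Prop. 3b, we may delete from $B,C,C'$ all vertices later than every member of $S_0$. The vertices that remain to be summed lie in $cl(S)\setminus S$, so they are non-manipulable and have children. At the first split there are none. At later splits, $B$ lies in one district of $V$.

Sum $r_Cr_{C'}$ over these vertices from last to first. Suppose the current vertex $j$ is in $C$; the other case is symmetric. The current factor for $C'$ is $\phi_{S',C'}$ for a pair $(S',C')$. We have $j\notin pa(S')$, since the children of $j$ in $C'$ have already been summed. If there are no such children, this factor is free of $v_j$ by Prop. 3a. Otherwise $j$ has a handle, and Prop. 4 gives the same conclusion. Each sum thus acts on one factor, proving (2).

The left sides of (2) are known by pruning. Take the ratios for consecutive initial segments, and multiply those in which the added vertex belongs to $C$. The product telescopes to $\phi_{S\cap C,C}$, so $(S\cap C,C)$ is known.

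The last split has $S=D$. Then $C=D$, because $cl(D)\subseteq A^*$.

*One treatment.* Now let $|M|=1$. A split needs no handle when $S=B$. Nor does it when $C=D$, since then no summed vertex belongs to $C$ or is a parent of $C$.

Start from the known pair $(B,B)$ with $B=V\setminus Z$, and let $S$ be the ancestors of $D$ in $\mathcal G[B]$. If $S\subseteq N$, then $cl(S)=cl(D)$, so we prune to $S$ and split with $C=D$.

Otherwise $M\subseteq S$. Put $B'=B\cap cl(S)$. Since $B\setminus B'\subseteq N$, Prop. 3b shows that $(B',B')$ is known. Splitting it gives $(C,C)$, and we repeat with $B=C$. If $B$ does not shrink, then $S$ is linked. There is no PO-hedge, so $S=D$ and hence $C=D$. □

These proofs use only equalities between two conditional probabilities.

### Constructing Indistinguishable Models

For the converse, we perturb the uniform law on $\Omega$. Evans (2018) used expansions around the uniform law to study hidden-variable models.

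Singletons are linked, and a union of two overlapping linked sets is linked. So the maximal linked subsets of any $S$ partition it, and we call them its *components*. The components of a closed set are its districts.

Choose nowhere-zero functions $h_i:\mathfrak X_i\to\mathbb R$ with uniform mean $0$ and mean square $1$. Write $h_T(v)=\prod_{i\in T}h_i(v_i)$. A *coefficient family* $c$ assigns a function $c_T$ on $\mathfrak X_{pa(T)}$ to each linked $T$. Put

$$g_T(\omega)=\sum_{t\in\mathfrak X_{pa(T)}}c_T(t)\prod_{i\in T}h_i\big(\omega_i(t_{pa(i)})\big).$$

For other $T$, define $c_T$ and $g_T$ as products over the components, with $c_\emptyset=g_\emptyset=1$. Let $P$ have density $\sum_{T\subseteq V}g_T$ with respect to the uniform law.

Each $g_T$ has mean zero in each $\omega_i$ with $i\in T$. So $\omega_S$ has density $\sum_{T\subseteq S}g_T$, which factorizes over the components of $S$. For small $c$ the density is positive, and Prop. 2 shows that $P$ is a PO model. Moreover,

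$$Q_S(v):=P\big(\omega_i(v_{pa(i)})=v_i\text{ for all }i\in S\big)=|\mathfrak X_S|^{-1}\sum_{T\subseteq S}c_T(v)h_T(v).\tag{3}$$

Indeed, a summand of $g_T$ with $t\ne v_{pa(T)}$ evaluates some $\omega_i$ at an unconstrained argument and averages to zero. The data are the functions $Q_{V\setminus Z}$.

**Proposition 6.** *Suppose Alg. 1 fails at $D$. For every family $c$ and function $\psi$ on $\mathfrak X_{pa(D)}$, there is a family $\delta$, with $\delta_D=\psi$ and $\delta_T=0$ for linked $T\not\supseteq D$, such that the data of $c+\varepsilon\delta$ do not depend on $\varepsilon$. Every $Q_S$ is affine in $\varepsilon$.*

*Proof.* At most one component of any set contains $D$, which gives the last claim.

Call $S$ *blind* if $D\not\subseteq S$ or $S$ contains a PO-hedge for $D$. Each $V\setminus Z$ is blind, and $D$ is not. The components of a blind set are blind. If $S$ is blind and $s\in S\setminus pa(S)$, then $S\setminus s$ is blind, because $s$ either belongs to $D$ or lies outside every PO-hedge in $S$.

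Set $\delta_S=0$ for linked, non-blind $S\neq D$. By induction on $|S|$, we make $Q_S$ free of $\varepsilon$ for every blind $S$. This is automatic if $D\not\subseteq S$. If $S$ is not linked, it follows by factorization.

In the remaining case, let $\Delta$ be the coefficient of $\varepsilon$ in $|\mathfrak X_S|Q_S$, computed with $\delta_S=0$. It is a function of $v_{S\cup pa(S)}$. Fix $s\in S\setminus pa(S)$. By induction applied to $S\setminus s$, the terms of (3) with $s\notin T$ contribute zero to $\Delta$ in total. Every other term is $h_s(v_s)$ times a function free of $v_s$. Hence $\Delta/h_S$ depends only on $v_{pa(S)}$, and we set $\delta_S=-\Delta/h_S$. □

**Proposition 7.** *If Alg. 1 fails, the query is not PO-identifiable.*

*Proof.* Suppose it fails at $D$, one of $k$ target districts. Given functions $p_i$ of $v_{pa(i)}$, put $c_{D'}=\eta\prod_{i\in D'}p_i$ for the target districts $D'\ne D$, and $c_T=0$ for all other linked $T$. Apply Prop. 6 with $\psi=\prod_{i\in D}p_i$. By (3),

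$$P_x(y)=|\mathfrak X_{A^*}|^{-1}\sum_{v_{A^*\setminus Y}}\Big(1+\varepsilon\prod_{i\in D}p_ih_i\Big)\prod_{D'\neq D}\Big(1+\eta\prod_{i\in D'}p_ih_i\Big).\tag{4}$$

Assign each $j\in A^*\setminus Y$ to one of its children in $A^*$. Let $p_i$ be the product of the $h_j$ over the vertices assigned to $i$. Then

$$\prod_{i\in A^*}p_ih_i=h_Y\prod_{j\in A^*\setminus Y}h_j^2,$$

so the coefficient of $\varepsilon\eta^{k-1}$ in (4) is $h_Y(y)/|\mathfrak X_Y|\neq0$. For sufficiently small $\eta>0$, the query therefore varies with $\varepsilon$. Small values of $\varepsilon$ give PO models with the same data. □

**Theorem 8.** *For every diagram and all finite domains, a PO-identifiable query passes Alg. 1. If $(\mathcal G,N)$ is regular, a query is PO-identifiable if and only if each target district $D$ lies in some $V\setminus Z$, $Z\in\mathbb Z$, that contains no PO-hedge for $D$.*

*Proof.* Combine Props. 5 and 7 with the description of HULL. □

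## Comparing the Frameworks

Suppose no non-manipulable vertex with a child has a bidirected edge, as in Fig. 1a. Then the diagram is regular and PO-hedges are ordinary hedges, so nothing is lost. We now show that the general situation is different.

A *single-world event* has the form $\{V_O(x)=v_O\}$. A *single-world model* consists of a positive law for each $V(x)$, satisfying all implied assumptions about single-world events. These include invariances between different arms. Single-world identifiability is defined accordingly.

**Theorem 9.** *Single-world identifiability implies PO-identifiability, which implies identifiability over positive SCMs. Both converses fail, already for one treatment, binary variables and observational data.*

*Proof.* A PO model restricts to a single-world model, and every hedge is a PO-hedge. With Thm. 8, this gives the implications.

In Fig. 1c, $\{X,Y\}$ is a PO-hedge for $\{Y\}$. So $P_x(y)$ is not PO-identifiable, although positive SCMs satisfy

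$$P_x(y)=\frac{\sum_wP(x,y\mid z,w)P(w)}{\sum_wP(x\mid z,w)P(w)}.$$

In Fig. 1b, the target districts are $\{Z\}$, $\{Y\}$ and $\{W_2\}$. The first is a district of $V$. Pruning $\{W_1,X,W_2,Y\}$ gives the second. For the third, HULL continues through $\{W_1,X,W_2\}$ and $\{W_1,W_2\}$ to $\{W_2\}$. The query is thus PO-identifiable.

For single-world models of Fig. 1b, let all variables take values $\pm1$. Let $V$ be uniform, and give $V(m)$ the law

$$2^{-5}\big[1+\varepsilon y(1-xm)\big],\qquad|\varepsilon|<\tfrac12,$$

where $x$ is the natural value of $X$. Then $P_m(Y=1)=(1+\varepsilon)/2$, while the data are fixed.

It remains to check the assumptions. A single-world event $E$ has its uniform probability, except for two types. Both have $Y\in O$ and an imposed value $m$:

- I. If $X\notin O$, the probability is multiplied by $1+\varepsilon y$.
- II. If $X\in O$ and $x\neq m$, it is multiplied by $1+2\varepsilon y$.

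The uniform law comes from an SCM. By Prop. 1, it suffices to show that, when $Y\in O$, the prime factor $E'$ involving $Y$ determines the multiplier.

The factor $E'$ determines $y$, through the constant functions $\omega_Y$ that it admits. We have $X\notin dep(E')$ exactly in type I. For observational events, this uses Prop. 2 with $M=\emptyset$. In all other cases $dep(E)=V$, so $E'$ involves $W_1,X,W_2,Y$. Among these, type II is the only case in which $E'$ both fixes the natural value $x$ and depends on $\omega_{W_2}(-x)$. □

We next show that regularity cannot simply be omitted.

**Proposition 10.** *There is a query that passes Alg. 1 and is not PO-identifiable.*

*Proof.* Take the chain $X_0\to W_1\to W_2\to W_3\to Z\to X\to Y$. Add $W_1\leftrightarrow X\leftrightarrow W_3$, $W_2\leftrightarrow Y$, and bidirected edges from $X_0$ to every other vertex except $Z$. Let $M=\{X_0,X\}$ and $\mathbb Z=\{\emptyset\}$, with values $\pm1$. For $P_x(Y)$, HULL reaches $\{X,Y\}$ and then $\{Y\}$, so the test passes.

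Define functions on $\Omega$ by $e=\sum_x\omega_Y(x)$, $o=\sum_xx\,\omega_Y(x)$, $b=o\sum_w\omega_{W_2}(w)$, and

$$a=\mathbf 1\{\omega_{W_1}\text{ is constant}\}\,\omega_{W_2}(\omega_{W_1}(1))\sum_z\omega_X(z),\qquad g=o\,\omega_{X_0}\sum_uu\,\omega_{W_2}(\omega_{W_1}(u)).$$

Use the density $(1+\alpha a)(1+\beta b+\gamma e)+\kappa g$, with small parameters and $\alpha\ne0$. Averaging over the unobserved values of the response functions gives the observational density

$$1+\tfrac\alpha2w_2x+\big(\gamma+\tfrac{\alpha\beta}2\big)y+\big(\beta+\tfrac{\alpha\gamma}2+\tfrac\kappa2\big)w_2xy.$$

With $\gamma=-\alpha\beta/2$ and $\kappa=-2\beta-\alpha\gamma$, this is free of $\beta$, whereas $\mathbb E[Y(x)]=\gamma$ is not.

We verify (1), taking $\lambda=P$ except on primes that involve $X$ but not $W_2$. The density is free of $\omega_Z$. If $X_0\in dep(E)$, or if $X$ and $W_2$ share a factor, then only $Z$ can lie in a second factor. If $X_0,X\notin dep(E)$, the terms containing $a$ or $g$ integrate to zero, leaving a function of the adjacent vertices $W_2,Y$. So (1) holds in these cases.

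Otherwise $X_0\notin dep(E)$ and $E=E_1\cap E_2$, where the prime $E_1$ involves $W_1,W_3,X$ but not $W_2,Y$, and $E_2$ collects the other factors. Consider the counterfactual event $K_w=\{\omega_{W_1}\equiv w\}$. It contributes zero to the terms containing $a$ unless $E\cap K_w$ depends on $\omega_X$.

In that case, Prop. 2 shows that $E_1\cap K_w$ depends on $\omega_{W_3}$. On $K_w$, all arms evaluate $\omega_{W_3}$ at the single argument $\omega_{W_2}(w)$. Since $E_1\cap K_w$ does not involve $\omega_{W_2}$, this argument is constant on $E_2$ and determined by $E_1$. Substituting it into $a$ gives $P(E)=\lambda(E_1)P(E_2)$ for a number $\lambda(E_1)$ determined by $E_1$. The factors of $E_2$ are independent, so (1) holds. □

## Choosing an Optimal Arm

A decision-maker needs only a best arm, which might seem easier to determine than the arms' distributions. Let $Y\in N$ now be a single reward with values $\pm1$, and write $\mu_x=\mathbb E[Y(x)]$.

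The *territory* of $X\subseteq M$ is the least subset $T$ of $A^*$ that contains $Y$ and is stable, within $A^*$, under taking children, bidirected neighbors and non-manipulable parents. Its *border* is $\partial X=pa(T)\setminus T\subseteq M$. After removing $\partial X$, the ancestors of $Y$ and the territory both equal $T$.

Restricted to $M\cup\{Y\}$, this is the territory of Lee and Bareinboim (2018) in the latent projection onto that set. Indeed, each projected edge unfolds into steps of the three kinds. Conversely, a child or bidirected step from $cl(\{i\})$ to $cl(\{j\})$, with $i\neq j$, projects to $i\to j$ or $i\leftrightarrow j$. A set is a POMIS exactly when it equals its own border in that projection (Lee and Bareinboim 2018; 2019, Thm. 4). Hence the borders are the POMISs.

We say that the data *determine an optimal arm* if all PO models with the same data have an optimal arm in common.

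**Theorem 11.** *Let $(\mathcal G,N)$ be regular and $\mathbb Z\ne\emptyset$. The data determine an optimal arm for every choice of finite domains if and only if $P_x(Y)$ passes Alg. 1 for every POMIS $X$. Necessity holds without regularity.*

*Proof.* Let $x$ be any arm, with territory $T$ and border $B$. The variables $V_{B\setminus X}(x)$ are determined by $\omega_{A^*\setminus T}$, and $Y(b)$ is determined by $\omega_T$. These are independent in every SCM. For $b$ consistent with $x$, the equation $P_x(y\mid b_{B\setminus X})=P_b(y)$ is therefore implied. So $\mu_x\le\max_b\mu_b$ in every PO model. Sufficiency follows from Thm. 8.

Conversely, let the test fail at $D$ for a border $X$, whose territory is $A^*$. Let each $j\in(A^*\cup X)\setminus\{Y\}$ consist of one sign $\sigma_{ji}$ for each child $i\in A^*$. Let $h_j$ be the product of its signs, and let $h_Y(y)=y$. Use the construction of Prop. 7 with $p_i=\prod_{j\in pa(i)}\sigma_{ji}$.

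For an arm $x'$ on $X'$, (3) expresses $\mu_{x'}$ as the sum, over $S\subseteq V\setminus X'$, of the uniform averages of $y\,c_Sh_S$. At $\varepsilon=0$, a nonzero term requires $S$ to contain $Y$ and to be a union of target districts other than $D$.

It also requires every free sign to occur an even number of times. For each edge $j\to i$ in $A^*$ with $j\notin X'$, this means that $j\in S$ if and only if $i\in S$. So $S$ is stable under all three steps, and $S=A^*$. This is impossible, since $S$ omits $D$. Hence every arm satisfies $\mu_{x'}=\varepsilon\gamma_{x'}$ for a constant $\gamma_{x'}$.

The same parity argument in (4) gives $\gamma_x=\pm\eta^{k-1}\neq0$. Arms of the available experiments have $\gamma_z=0$. The models with parameters $\varepsilon$ and $-\varepsilon$ thus have the same data, while their optimal arms are the maximizers and the minimizers of a nonconstant function. These sets are disjoint. □

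In the napkin graph, the POMISs are $\emptyset$ and $\{X\}$. An agent who accepts the SCM can find the best arm by observation alone. An agent who accepts only the implied potential-outcome assumptions must, in general, experiment.

## Conclusions

We studied which conclusions of a causal diagram follow from independence and invariance assumptions about feasible potential outcomes. In regular diagrams, the answer is the usual hedge criterion with one change: confounding paths may also run through non-manipulable ancestors. Cross-world assumptions recover some effects that single-world assumptions miss. Others, including the napkin effect, require a different kind of commitment, such as naming hidden variables or admitting interventions on non-manipulable ones. Our results concern finite domains and positive models. An exact criterion for irregular diagrams remains open.
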